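\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title[How much larvicide can timing save?]{How much larvicide can timing save in an age-structured mosquito model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract.} We consider the age-structured mosquito model of Bargo and Simpor\'e in a constant environment, with fertility independent of the males and density dependence confined to the logistic terms. We ask how much larvicide a time-dependent treatment can save over the steady treatment with the same long-run mean emergence. If the emergence rate does not depend on age, nothing can be saved. If larvae do not multiply on their own, and either fertility does not depend on age or adults do not compete, then at most one half can be saved, for all mortality and emergence profiles. The constant one half is optimal. In general there is no such bound: we construct an untreated cycle whose mean emergence can be matched at steady state only with a positive dose. The lower bounds rest on an averaging inequality for a logistic stage with arbitrary age-dependent mortality.

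\section{\bf Introduction}
Larvicides act on a stage of the mosquito life cycle that is already regulated by crowding. Killing larvae relieves competition among the survivors, so part of the treatment is lost \cite{Ju}. For this reason late-acting mortality is favoured in genetic control \cite{Ph}. A larvicide that cannot select ages can still be timed, and one may hope to lose less by giving it in pulses.

Bargo and Simpor\'e \cite{BS} proposed a model in which this can be examined. Its aquatic and adult stages each have an age variable and a logistic term, and a mortality rate $P(t)$ is applied to the aquatic stage only. They study stabilization and tracking of the emergence, and mention the turnpike property as a direction for further work. We ask about the cost of such a policy: \emph{among all treatments that keep the long-run mean emergence below a given level, how much cheaper than the steady one can the best be?}

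Timing does not help in the two neighbouring theories. In one-stage separable models \cite{BI}, including the chemostats of \cite{KK,SKK}, an age-independent control does not affect the age profile. In linear multi-stage models, periodic death rates never give slower growth than their averages, as shown by Clairambault, Michel and Perthame \cite{CMP} and by Clairambault, Gaubert and Perthame \cite{CGP}. For nonlinear systems, on the other hand, the frequency test of periodic control \cite{BFG,Co} detects when small oscillations improve on a steady state, and periodic harvesting can be preferable in age-structured fisheries \cite{BV}. Such results do not bound the gain from large oscillations. We know of no earlier bound on the larvicide saved that is uniform over the vital rates.

In the setting of Section~\ref{s2}, the answer depends on the emergence rate $w$ and the fertility $\beta$.
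\begin{itemize}
\item If $w$ is constant, the steady treatment is optimal. For every nonconstant $w$ this fails for some choice of the fertility and the carrying capacity.
\item If larvae do not multiply on their own, and either $\beta$ is constant or adults do not compete, at most half of the larvicide can be saved. The constant is optimal over this class.
\item If $w$ and $\beta$ both depend on age and adults compete, the whole dose can be saved in some cases.
\end{itemize}
The main tool is Lemma~\ref{stage}: whatever its mortality profile, a logistic stage with fluctuating inflow is on average no more crowded than with the mean inflow. This is an age-structured counterpart of the Cushing--Henson inequality for the Beverton--Holt equation \cite{CH}. We combine it with the Jensen argument of \cite{CGP}, which bounds the mean mortalities from the other side. When $w$ and $\beta$ are both constant and adults compete, the two inequalities also give global attractivity of the steady state, provided larvae do not multiply under the constant treatment.

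Section~\ref{s2} describes the model and Section~\ref{s3} its steady and nearly steady regimes. The results are stated in Section~\ref{s4}. Section~\ref{s5} treats well-posedness and positivity, Section~\ref{s6} contains the proofs, and Section~\ref{s7} concludes.

\section{\bf Problem setting}\label{s2}
Let $I(a,t)$ and $F(a,t)$ be the densities of aquatic individuals and adult females of stage age $a\in(0,A)$. Let $N_I(t)$ and $N_F(t)$ be their integrals over age. We study
\begin{equation}\label{model}
\begin{cases}
\partial_tI+\partial_aI+\mu_I(a)I=\bigl(\Gamma-cN_I(t)-P(t)\bigr)I,\\
\partial_tF+\partial_aF+\mu_F(a)F=-\gamma N_F(t)F,\\
I(0,t)=B(t):=\int_0^A\beta(a)F(a,t)\,da,\\
F(0,t)=r\,y(t),\qquad y(t):=\int_0^Aw(a)I(a,t)\,da.
\end{cases}
\end{equation}
Here $y$ is the emergence, $B$ the egg production and $r\in(0,1)$ the sex ratio. This is the model of \cite{BS} with constant coefficients and $c=\Gamma\gamma/K$, where $K$ is the carrying capacity, in the case where $\beta$ does not depend on the males and $\mu_I$ does not depend on the density. The males then have no effect on $(I,F)$ and are omitted.

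We treat $\Gamma\ge0$, $c>0$ and $\gamma\ge0$ as independent. Any three positive values arise from a choice of $K$, and $\gamma=0$ means that adults do not compete. The first hypothesis below is always in force. The second is assumed only where stated.
\begin{itemize}
\item[\bf(H1)] $\mu_I,\mu_F\in L^1_{\rm loc}[0,A)$ are nonnegative with infinite integral, and $w,\beta\in L^\infty(0,A)$ are nonnegative and nonzero.
\item[\bf(H2)] $\mu_I\ge\Gamma$ a.e., that is, a cohort of larvae cannot grow in number.
\end{itemize}
Controls are nonnegative and locally bounded. Initial data are nonnegative and integrable. A solution is \emph{nontrivial} if $y\not\equiv0$. A \emph{periodic regime} is a time-periodic solution with $y,B>0$ and a continuous periodic control $P\ge0$.

We write $\av v^+$ and $\av v^-$ for the upper and lower limits of $T^{-1}\int_0^Tv$ as $T\to\infty$, and $\av v$ when they agree. Put
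\[
\pi_I(a)=e^{-\int_0^a(\mu_I-\Gamma)},\quad \pi_F(a)=e^{-\int_0^a\mu_F},\quad
\kappa_I=w\pi_I,\quad\kappa_F=r\beta\pi_F,
\]
all extended by zero beyond $A$. The mortalities due to treatment and crowding are $u_I=P+cN_I$ and $u_F=\gamma N_F$. For a kernel $k$ on $\R_+$ we set
\[
\hat k(\lambda)=\int_0^\infty k(a)e^{-\lambda a}da,\quad m(k)=\int_0^\infty ak(a)\,da,\quad
(k*v)(t)=\int_0^\infty k(a)v(t-a)\,da,\quad k^\sigma(a)=e^{-\sigma a}k(a).
\]

\section{\bf Preliminary}\label{s3}
Each emergence level $y^*>0$ determines exactly one steady state, $I^*=B^*\pi_Ie^{-\zeta_Ia}$ and $F^*=ry^*\pi_Fe^{-\zeta_Fa}$, together with a constant control $P_s(y^*)$. They are obtained by solving in turn
\begin{equation}\label{steady}
\begin{gathered}
\zeta_F=\gamma ry^*\hat\pi_F(\zeta_F),\qquad B^*=y^*\hat\kappa_F(\zeta_F),\qquad
\hat\kappa_I(\zeta_I)\hat\kappa_F(\zeta_F)=1,\\
x=cB^*\hat\pi_I(\zeta_I),\qquad P_s(y^*)=\zeta_I-x.
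\end{gathered}
\end{equation}
The number $x=cN_I^*$ is the larval mortality due to crowding. The steady state is admissible if $P_s(y^*)\ge0$, and we then put
\[
\theta=x/\zeta_I\in(0,1].
\]
To a steady state we attach the probability densities
\[
g_i=\frac{\pi_ie^{-\zeta_ia}}{\hat\pi_i(\zeta_i)},\quad h_i=\frac{\kappa_ie^{-\zeta_ia}}{\hat\kappa_i(\zeta_i)}\quad(i=I,F),\qquad
q_I=(xe^{-xa})*g_I,\quad q_F=(\zeta_Fe^{-\zeta_Fa})*g_F,
\]
the last one only when $\gamma>0$.

\begin{remark}\label{mono}
Let $\gamma>0$. By \eqref{steady}, $d\zeta_F/dy^*>0$, $d\zeta_I/dy^*<0$ and
\[
d\log B^*/d\zeta_F=1/\zeta_F+m(g_F)-m(h_F).
\]
The right side is positive if $\zeta_FA\le1$. It is also positive if $\beta$ is nonincreasing, since then $m(h_F)\le m(g_F)$. In both cases $x$ increases with $y^*$, so $P_s'(y^*)<0$.
\end{remark}

To describe periodic solutions we apply the integrating factor of \cite{BI} to each stage separately. Let $\sigma\in\R$ and let $V,X$ be positive $C^1$ functions with a common period. Multiply the steady profile of stage $i$ by
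\begin{equation}\label{ansatz}
e^{-\sigma a}\,V(t-a)/X(t).
\end{equation}
The product solves the transport equation of that stage with $u_i=\zeta_i+\sigma+X'/X$. Its inflow, its output ($y$ or $B$) and its total size, divided by their steady values, are
\begin{equation}\label{ratios}
V/X,\qquad (h_i^\sigma*V)/X,\qquad (g_i^\sigma*V)/X.
\end{equation}
For the adults, the relation $u_F=\gamma N_F$ reads $X'+(\zeta_F+\sigma)X=\zeta_F\,g_F^\sigma*V$. If $\gamma>0$ and $\sigma>-\zeta_F$, this is equivalent to
\begin{equation}\label{adult}
X=q_F^\sigma*V.
\end{equation}

Now let $\gamma>0$. For purely imaginary $\lambda\ne0$, with all transforms taken at $\lambda$, define
\begin{equation}\label{amp}
G=\frac{\hat h_F-\hat q_F}{1-\hat q_F},\qquad V_F=\frac1{1-\hat q_F},\quad X_F=V_F-1,\qquad
V_I=\frac{G-1}{1-\hat h_I},\quad X_I=V_I-G,
\end{equation}
\begin{equation}\label{symbol}
\ell(\lambda)=(\lambda+x)(X_I-\hat q_IV_I)=(\lambda+x)\,\frac{(\hat h_I-\hat q_I)G-(1-\hat q_I)}{1-\hat h_I}.
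\end{equation}
Fix $\omega>0$. Let $C^j_\omega$ be the space of $2\pi/\omega$-periodic $C^j$ functions, and let $\psi(t)=\sqrt2\cos\omega t$. For $k\in\{g_i,h_i\}$ put $\alpha(k)=\Re\bigl((1-\hat k)V_i\overline{X_i}\bigr)$, evaluated at $\lambda=\mathrm i\omega$.

\begin{lemma}\label{response}
Let $\gamma>0$. There is a smooth map $\cP$ from a neighbourhood of $1$ in $C^1_\omega$ to $C^0_\omega$ such that \eqref{model}, with the possibly signed control $\cP(Y)$, has a positive periodic solution with $y=y^*Y$. It has the following properties.
\begin{enumerate}
\item $\cP(1)=P_s(y^*)$. The derivative $L=D\cP(1)$ is Fredholm of index zero. It multiplies constants by $y^*P_s'(y^*)$, and $e^{\mathrm ij\omega t}$ by $\ell(\mathrm ij\omega)$ for $j\ne0$.
\item $\av{\cP(1+\eps\psi)}=P_s(y^*)+\eps^2Q+O(\eps^3)$, where
\begin{equation}\label{Q}
\begin{gathered}
Q=(\chi-x)b_2+\chi\,\alpha(h_I)-x\,\alpha(g_I),\\
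\chi=\frac{1+x\,m(g_I)}{m(h_I)},\qquad
b_2=\alpha(h_F)-\frac{\zeta_Fm(h_F)}{1+\zeta_Fm(g_F)}\,\alpha(g_F).
\end{gathered}
\end{equation}
\item $2b_2\ge|G(\mathrm i\omega)|^2-1$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app}. Formula \eqref{Q} is the form taken here by the frequency test of \cite{BFG}.

\section{\bf Main results}\label{s4}
The first theorem covers all controls, periodic or not, including those generated by feedback.

\begin{theorem}\label{bound}
Let $y^*>0$, and let a control $P$ and a nontrivial solution of \eqref{model} satisfy $\av y^+\le y^*$.
\begin{enumerate}
\item[(a)] If $w$ is constant, then $\av P^-\ge P_s(y^*)$.
\item[(b)] Assume {\rm(H2)} and $P_s(y^*)\ge0$. If $\beta$ is constant, or $\gamma=0$, or $\av B^+\le B^*$, then
\begin{equation}\label{half}
\av P^-\ \ge\ \frac{P_s(y^*)}{1+\sqrt\theta}\ \ge\ \frac12P_s(y^*).
\end{equation}
\end{enumerate}
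\end{theorem}
The third alternative in (b) places no restriction on $w$, $\beta$ or $\gamma$. It says that a treatment which does as well as a steady state in both emergence and egg production needs at least half of its dose. The first inequality in \eqref{half} is optimal over the whole range of $\theta$, and hence so is the constant $\frac12$.

\begin{theorem}\label{sharp}
Fix $r$, $\Gamma\ge0$, $\gamma\ge0$, $\theta_0\in(0,1)$ and $\eps>0$, and let $\beta\equiv1$. There are $A,c,\mu_I,\mu_F,w$ satisfying {\rm(H1)--(H2)} and a periodic regime such that the steady state with $y^*=\av y$ satisfies
\[
P_s(y^*)>0,\qquad|\theta-\theta_0|<\eps,\qquad \frac{\av P}{P_s(y^*)}<\frac1{1+\sqrt{\theta_0}}+\eps.
\]
\end{theorem}

Call a level $y^*$ \emph{improvable} if some periodic regime has $\av y=y^*$ and $\av P<P_s(y^*)$. Part (b) of the next theorem is a converse to Theorem~\ref{bound}(a).

\begin{theorem}\label{improve}
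Let $\gamma>0$.
\begin{enumerate}
\item[(a)] If $P_s(y^*)>0$ and $x\bigl(m(h_I)-m(g_I)\bigr)>1$, then $y^*$ is improvable.
\item[(b)] Fix $A,r,\Gamma,\gamma,\mu_I,\mu_F$ and an emergence rate $w$ that is not a.e.\ constant. Then there are $\beta$, $c$ and an improvable level $y^*$ such that $P_s$ decreases on $(0,y^*]$.
\end{enumerate}
\end{theorem}

The three alternatives in Theorem~\ref{bound}(b) cannot all be dropped, even if $\frac12$ is replaced by a smaller positive constant.

\begin{theorem}\label{cycle}
There are data satisfying {\rm(H1)--(H2)}, with $\Gamma,\gamma>0$, $\beta$ nonincreasing and $P_s$ strictly decreasing, for which \eqref{model} has a nonconstant periodic regime with $P\equiv0$ and $P_s(\av y)>0$.
\end{theorem}

In the last result the optimal steady state is reached without feedback.

\begin{theorem}\label{attract}
Let $w$ and $\beta$ be constant and $\gamma>0$. Suppose that $P^*=P_s(y^*)\ge0$ and $\mu_I+P^*\ge\Gamma$ a.e. Under the control $P\equiv P^*$, every nontrivial solution converges to $(I^*,F^*)$, uniformly in age.
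\end{theorem}

\section{\bf Well-posedness and positivity}\label{s5}
The usual fixed-point argument along characteristics \cite{We} gives a unique nonnegative solution of \eqref{model}, continuous in time with values in $L^1$. It is global because the nonlinear terms only remove individuals. Thus $y,B,N_I,N_F$ are continuous, and for $a<t$
\begin{equation}\label{char}
I(a,t)=\pi_I(a)B(t-a)e^{-\int_{t-a}^tu_I},\qquad F(a,t)=r\pi_F(a)y(t-a)e^{-\int_{t-a}^tu_F}.
\end{equation}
From now on, $O(1)$ may depend on the solution but not on $T$. By \eqref{char},
\begin{equation}\label{eggs}
\int_0^TB\le\hat\kappa_F(0)\int_0^Ty+O(1).
\end{equation}

\begin{proposition}\label{pos}
For a nontrivial solution, $y(t)$ and $B(t)$ are positive for all large $t$.
\end{proposition}
\begin{proof}
Let $y>0$ on an open interval $J\subset(0,\infty)$, and let $S_i$ be the support of the measure $\kappa_i\,da$. By \eqref{char}, $B>0$ on $J+S_F$, and then $y>0$ on $J+S_F+S_I$. Both supports have positive measure, so by Steinhaus's theorem their sum contains an interval $[s_1,s_2]$ with $s_1<s_2$. By induction $y>0$ on $J+[ns_1,ns_2]$ for all $n\ge1$, and these sets cover a half-line. The claim for $B$ follows from \eqref{char}.
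\end{proof}

\section{\bf Proof of the main results}\label{s6}
\subsection{Proof of Theorems \ref{bound} and \ref{attract}}
The first lemma concerns a single stage with inflow $B$ and crowding mortality $\xi$.

\begin{lemma}\label{stage}
Let $\pi$ be nonincreasing and absolutely continuous, with $\pi(0)=1$ and $\pi=0$ on $[A,\infty)$. Let $c>0$, and let $B,\xi\ge0$ be continuous on $\R_+$ with
\begin{equation}\label{sub}
\xi(t)\le c\int_0^A\pi(a)B(t-a)e^{-\int_{t-a}^t\xi}\,da\qquad(t\ge A).
\end{equation}
For $b>0$, let $z>0$ solve $z=cb\hat\pi(z)$, and put $p=1-z\hat\pi'(z)/\hat\pi(z)$. Then $1<p<2$ and
\begin{equation}\label{att}
p\int_0^T\Bigl(\frac\xi z-1\Bigr)\le\int_0^T\Bigl(\frac Bb-1\Bigr)+O(1).
\end{equation}
In particular, $\av B^+\le b$ implies $\av\xi^+\le z$. If $B$ is bounded, \eqref{sub} is an equality, and both integrals in \eqref{att} are bounded in $T$, then $\xi(t)\to z$.
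\end{lemma}
\begin{proof}
The function $f=-\pi'$ is a probability density, and $s\hat\pi(s)=1-\hat f(s)$. Put $\nu_*=z\hat\pi(z)$. Then $cb\nu_*=z^2$, and differentiation at $s=z$ gives
\begin{equation}\label{moment}
\int_0^Aaf(a)e^{-za}da=(2-p)\,\nu_*/z.
\end{equation}
Hence $p<2$. Also $p>1$, because $\hat\pi'<0$.

We compare the stage with a fictitious population $C$ that has the same inflow and the same crowding mortality, but no natural deaths. Set
\[
E(t)=e^{\int_0^t\xi},\qquad W(t)=1+\int_0^tBE,\qquad C=\frac WE,\qquad
\nu(t)=1-\int_0^Af(a)\frac{W(t-a)}{W(t)}\,da\quad(t\ge A).
\]
Then $C'=B-\xi C$ and $0\le\nu\le1$. After an integration by parts, \eqref{sub} reads $\xi\le c\nu C$. Therefore $(\xi C/b)(\nu/\nu_*)\ge\xi^2/z^2$. With $D_1=\bigl(\sqrt{\xi C/b}-\sqrt{\nu/\nu_*}\bigr)^2$ we obtain
\begin{equation}\label{amgm}
2\Bigl(\frac\xi z-1\Bigr)+D_1\le\Bigl(\frac Bb-1\Bigr)-\frac{C'}b+\Bigl(\frac\nu{\nu_*}-1\Bigr).
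\end{equation}
To estimate the last term, let $\Lambda(a,t)=\log W(t)-\log W(t-a)-za$. Then
\begin{equation}\label{nu}
\frac\nu{\nu_*}-1=\frac1{\nu_*}\int_0^Afe^{-za}(1-e^{-\Lambda})\,da=\frac1{\nu_*}\int_0^Afe^{-za}\Lambda\,da-D_2,
\end{equation}
where $D_2=\nu_*^{-1}\int_0^Afe^{-za}(e^{-\Lambda}-1+\Lambda)\,da\ge0$. Since $\log W$ is nonnegative and nondecreasing,
\[
\int_A^T\Lambda(a,t)\,dt\le a\log W(T)-za(T-A)=a\Bigl(\log C(T)+\int_0^T(\xi-z)+zA\Bigr).
\]
Integrate \eqref{amgm} over $[A,T]$, and use this bound with \eqref{nu} and \eqref{moment}. The result is
\begin{equation}\label{diss}
p\int_0^T\Bigl(\frac\xi z-1\Bigr)+\int_A^T(D_1+D_2)+\Psi(C(T))\le\int_0^T\Bigl(\frac Bb-1\Bigr)+O(1),
\end{equation}
where $\Psi(C)=C/b-(2-p)z^{-1}\log C$. The function $\Psi$ tends to $+\infty$ at $0$ and at $\infty$, so it is bounded below. This proves \eqref{att}.

Under the additional assumptions, \eqref{diss} shows that $C$ stays in a compact subset of $(0,\infty)$ and that $D_1,D_2$ are integrable. Then $\xi=c\nu C$ and $(\log W)'=B/C$ are bounded. So $\Lambda$ is bounded and Lipschitz in $t$, uniformly in $a$, and $C,\nu,\xi$ are Lipschitz. Hence $D_1$ and $D_2$ are uniformly continuous, and they tend to $0$.

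On bounded sets, $(1-e^{-\Lambda})^2$ is at most a constant times $e^{-\Lambda}-1+\Lambda$. Thus $D_2\to0$ gives $\nu\to\nu_*$, by \eqref{nu} and the Cauchy--Schwarz inequality. Then $D_1\to0$ gives $\xi C\to b$, and $\xi^2=c\nu\,\xi C\to z^2$.
\end{proof}

The second lemma adapts the argument of \cite[Theorem 4.1]{CGP} to solutions that need not be periodic.

\begin{lemma}\label{jensen}
For every steady state \eqref{steady}, every nontrivial solution and all large $T$,
\[
m(h_I)\int_0^T(u_I-\zeta_I)+m(h_F)\int_0^T(u_F-\zeta_F)\ge-\int_{T-A}^T(\log^+B+\log^+y)-O(1).
\]
\end{lemma}
\begin{proof}
By Proposition~\ref{pos} there is $t_0\ge A$ with $y,B>0$ on $[t_0-A,\infty)$. For $t\ge t_0$, \eqref{char} and Jensen's inequality for $h_I$ give
\[
\log y(t)\ge\log\hat\kappa_I(\zeta_I)+\int_0^Ah_I(a)\Bigl(\log B(t-a)-\int_{t-a}^t(u_I-\zeta_I)\Bigr)da.
\]
Since $u_I\ge0$, we have $\int_{t_0}^T\int_{t-a}^tu_I\le a\int_0^Tu_I$. Integration over $[t_0,T]$ therefore yields
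\[
\int_{t_0}^T\log\frac yB\ge(T-t_0)\log\hat\kappa_I(\zeta_I)-m(h_I)\int_0^T(u_I-\zeta_I)-\int_{T-A}^T\log^+B-O(1).
\]
The same inequality holds with $y$ and $B$ exchanged and the index $F$ in place of $I$. Add the two and use $\hat\kappa_I(\zeta_I)\hat\kappa_F(\zeta_F)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
We have $\av{u_F}^+\le\zeta_F$. This is trivial if $\gamma=0$, and otherwise it is Lemma~\ref{stage} for the adults, with inflow $ry$ and $b=ry^*$. By \eqref{eggs}, $\int_0^T(y+B)=O(T)$. By concavity of $\log(1+\cdot)$, the right side in Lemma~\ref{jensen} is then $O(\log T)$. Hence $\av{u_I}^-\ge\zeta_I$, and
\begin{equation}\label{key}
\av P^-\ge\zeta_I-\av{cN_I}^+.
\end{equation}

(a) If $w$ is constant, then $y=wN_I$ and $\av{cN_I}^+\le cy^*/w=x$.

(b) Each alternative gives $\av B^+\le B^*$. For $\gamma=0$ this is \eqref{eggs}. For $\gamma>0$ and constant $\beta$ it follows from $B=\beta u_F/\gamma$.

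By (H2), $\pi_I$ is nonincreasing. Since $P\ge0$, \eqref{char} shows that $\xi=cN_I$ satisfies \eqref{sub} with $\pi=\pi_I$. Thus $\av{cN_I}^+\le z$, where $z=cB^*\hat\pi_I(z)$. The increasing function $s-cB^*\hat\pi_I(s)$ vanishes at $z$ and equals $P_s(y^*)\ge0$ at $\zeta_I$, so $z\le\zeta_I$. As $s\hat\pi_I(s)=1-\hat f(s)$ is increasing,
\[
z^2=cB^*z\hat\pi_I(z)\le cB^*\zeta_I\hat\pi_I(\zeta_I)=\theta\zeta_I^2.
\]
Now \eqref{key} gives $\av P^-\ge\zeta_I(1-\sqrt\theta)$, while $P_s(y^*)=\zeta_I(1-\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{attract}]
Integration in age gives
\[
(N_I+N_F)'\le(\Gamma+rw)N_I+\beta N_F-cN_I^2-\gamma N_F^2,
\]
so $y=wN_I$ and $B=\beta N_F$ are bounded. Put $S_y=\int_0^T(y/y^*-1)$ and $S_B=\int_0^T(B/B^*-1)$.

Apply Lemma~\ref{stage} to the larvae, with $\pi=\pi_Ie^{-P^*a}$, $\xi=cN_I$, $b=B^*$ and $z=x$. Apply it also to the adults, with $\xi=u_F$, $b=ry^*$ and $z=\zeta_F$. In both cases \eqref{sub} is an equality. We get
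\[
p_IS_y\le S_B+O(1),\qquad p_FS_B\le S_y+O(1),\qquad p_I,p_F>1,
\]
so $S_y$ and $S_B$ are bounded above. Lemma~\ref{jensen} gives $m(h_I)xS_y+m(h_F)\zeta_FS_B\ge-O(1)$, so they are also bounded below. The last assertion of Lemma~\ref{stage} gives $cN_I\to x$ and $\gamma N_F\to\zeta_F$. Hence $y\to y^*$ and $B\to B^*$, and \eqref{char} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
\emph{Step 1: rare pulses in a scalar equation.} For large $\tau$, choose a continuous $\tau$-periodic $P_0\ge1/\tau$ with $P_0=1/\tau$ on $[1,\tau]$ and $\av{P_0}=\theta_0^{-1/2}-1$. The equation $N'=1-N^2-P_0N$ leaves $[0,1]$ invariant, so it has a $\tau$-periodic solution $N_0$ with values there. On $[1,\tau]$ we have $(1-N_0)'\le-(1-N_0)+1/\tau$. Hence $1-3/\tau\le\av{N_0}\le1$.

Put $u_0=N_0+P_0$ and $\bar u=\av{u_0}$. As $\tau\to\infty$,
\begin{equation}\label{limits}
\bar u^{-2}\to\theta_0,\qquad\frac{\av{P_0}}{\bar u-1/\bar u}\to\frac1{1+\sqrt{\theta_0}}.
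\end{equation}
Fix $\tau$ so that $\bar u>1$ and both errors are less than $\eps$. Let $\varphi>0$ be the periodic function with $\varphi'/\varphi=\bar u-u_0$ and $\av\varphi=1$. Since $N_0'=1-u_0N_0$,
\begin{equation}\label{N0}
N_0(t)=\int_0^\infty e^{-\bar ua}\frac{\varphi(t)}{\varphi(t-a)}\,da.
\end{equation}

\emph{Step 2: the adults.} Let $A>2\tau$ and $\mu_F=\mu_I-\Gamma=1/(A-a)$, so that $\pi_I=\pi_F=1-a/A$. All limits below are taken as $A\to\infty$.

If $\gamma>0$, let $y_A,B_A$ be the steady values for which $\zeta_F=1/A$. By \eqref{ansatz}--\eqref{adult} with $\sigma=0$ and $V=\varphi$, the adult equation has a periodic solution with
\[
y=y_A\frac\varphi{q_F*\varphi},\qquad B=B_A\frac{g_F*\varphi}{q_F*\varphi}.
\]
If $\gamma=0$, the same holds with $y_A=1$, $\zeta_F=0$ and the denominators replaced by $1$. The kernels have the form $A^{-1}k(\cdot/A)$ with $k$ a fixed probability density. Convolution with such a kernel sends a continuous periodic function uniformly to its mean. Hence $y/y_A\to\varphi$ in $C^1$, and $B/B_A\to1$ uniformly.

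\emph{Step 3: the larvae.} Let $J=[A/2,A/2+\tau]$, and define
\[
c=\frac1{B_A},\qquad w(a)=\frac{e^{\bar ua}\one_J(a)}{\tau\av{B/y}\,\pi_I(a)},\qquad
I(a,t)=\pi_I(a)e^{-\bar ua}\,y(t)\,\frac{B(t-a)}{y(t-a)}.
\]
Then $w$ is bounded and $I(0,t)=B(t)$. Moreover $\int wI\,da=y(t)$, because $J$ has length $\tau$. The aquatic equation holds with $P=\bar u-y'/y-cN_I$. By \eqref{N0} and dominated convergence, $cN_I\to N_0$ uniformly, so $P\to P_0$ uniformly. For large $A$ we thus have a periodic regime with $P>0$.

\emph{Step 4: the steady state with $y^*=\av y$.} We have $y^*/y_A\to1$. For constant $\beta$, \eqref{steady} gives $0<d\log B^*/d\log y^*\le1$, so $B^*/B_A\to1$. The equation $\hat\kappa_I(\zeta_I)=y^*/B^*$ reads
\[
\frac1\tau\int_Je^{(\bar u-\zeta_I)a}da=\av{B/y}\,\frac{y^*}{B^*}.
\]
The right side tends to $\av{1/\varphi}\in(0,\infty)$, and $a\ge A/2$ on $J$. Hence $\zeta_I\to\bar u$, and $x=cB^*\hat\pi_I(\zeta_I)\to1/\bar u$. So $\theta\to\bar u^{-2}$ and $P_s(y^*)\to\bar u-1/\bar u>0$. The choice of $\tau$ in \eqref{limits} finishes the proof.\qed

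\subsection{Proof of Theorem \ref{improve}}
If $P_s(y^*)>0$, then $\cP(1+\eps\psi)>0$ for small $\eps$. By Lemma~\ref{response}, it then suffices to find $\omega$ with $Q<0$.

(a) As $\omega\to\infty$, all transforms tend to $0$. Thus $G,X_F,b_2\to0$, while $V_I,X_I\to-1$ and $\alpha(g_I),\alpha(h_I)\to1$. So $Q\to\chi-x$, which is negative by assumption.

(b) Choose any numbers $\zeta_I>x>0$. They determine $g_I$ and $h_I$, and $g_I\ne h_I$ because $w$ is not constant. The function $R=(1-\hat g_I)/(1-\hat h_I)$ is holomorphic near the closed right half-plane, since the only zero of the denominator there is a simple zero at $0$, which cancels. It tends to $1$ at infinity in that half-plane. If $\Im R$ vanished on the imaginary axis, the maximum principle would give $R\equiv1$, and so $g_I=h_I$. By analyticity there is therefore $\omega>2\pi/A$ with $\Im R(\mathrm i\omega)\ne0$.

For small $\delta\in\R$ and $\eta>0$, put $a_\delta=(2\pi+\delta)/\omega$. Let $\beta$ be a multiple of $\one_{[a_\delta,a_\delta+\eta]}$, and let $\zeta_F=\eta$. We can satisfy \eqref{steady} by choosing first $y^*$, then the multiple, then $c$. As $\eta\to0$ we have, at $\lambda=\mathrm i\omega$, that $\hat q_F,X_F,b_2\to0$ and $G\to e^{-\mathrm i\delta}$. For this limiting value of $G$, we have $X_I=-1+O(\delta)$ and $(G-1)\overline{X_I}=\mathrm i\delta+O(\delta^2)$. Hence
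\[
\lim_{\eta\to0}Q=\Re\bigl((\chi-xR)(G-1)\overline{X_I}\bigr)=x\delta\,\Im R(\mathrm i\omega)+O(\delta^2).
\]
This is negative for a small $\delta$ of the appropriate sign. Fix such a $\delta$, and take $\eta<1/A$ small enough that $Q<0$. By Remark~\ref{mono}, $P_s$ decreases on $(0,y^*]$.\qed

\subsection{Proof of Theorem \ref{cycle}}
\emph{Step 1: an adult stage that amplifies one frequency.} Consider first the limiting data $\pi_F=\one_{[0,1]}$, $\zeta_F=1$ and $\beta=\one_{[0,d]}$ with $0<d<1$. At $\lambda=\mathrm i\omega_0$, where $\omega_0=7\pi/2$,
\[
\hat q_F=\frac{1-\mathrm i/e}{(1-1/e)(1+\mathrm i\omega_0)^2}.
\]
Its imaginary part has the sign of $(\omega_0^2-1)/e-2\omega_0$, which is positive. Since $1-\hat h_F=\mathrm i\omega_0d/2+O(d^2)$,
\[
|\hat h_F-\hat q_F|^2-|1-\hat q_F|^2=2\Re\bigl((1-\hat h_F)\overline{\hat q_F}\bigr)-(1-|\hat h_F|^2)=\omega_0d\,\Im\hat q_F+O(d^2).
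\]
Fix $d$ so small that this is positive. The corresponding value $G_\infty$ of $G$ has $|G_\infty|>1$.

Now take $A=1$, any $r$, any $\Gamma,\gamma>0$ and a large integer $n$, and set
\[
\pi_F(a)=(1-a)e^{-(na)^n},\qquad\beta=\one_{[0,d/n]},\qquad\zeta_F=n,\qquad\omega=n\omega_0.
\]
These data satisfy (H1) and determine $y^*$ and $B^*$. Rescaling age by $n$ and using dominated convergence, we get $G(\mathrm i\omega)\to G_\infty$ as $n\to\infty$.

\emph{Step 2: an aquatic stage in resonance.} Let $\mu_I=\Gamma+1/(1-a)$ and $\zeta_I=x=10$, and define $c$ by \eqref{steady}. At $\lambda=\mathrm i\omega$ put $\rho_0=\hat q_I+(1-\hat q_I)/G$. As $n\to\infty$, $\hat q_I(\mathrm i\omega)\to0$ and $\rho_0\to1/G_\infty$. So $|\rho_0|<1$ for large $n$. The interval $[0,4/7]$ consists of $n$ periods $2\pi/\omega$. Define
\[
h_I(a)=\frac74\Bigl(1+2\Re\Bigl(\rho e^{\mathrm i\omega a}+\sum_{j\ge2}\rho_je^{\mathrm ij\omega a}\Bigr)\Bigr)\one_{[0,4/7]}(a),\qquad
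w(a)=\frac{y^*}{B^*}\,\frac{e^{10a}h_I(a)}{1-a}.
\]
Then $\int h_I=1$, $\hat h_I(\mathrm i\omega)=\rho$ and $\hat h_I(\mathrm ij\omega)=\rho_j$. For $\rho=\rho_0$ and $\rho_j=\rho_0^j$, the bracket is a Poisson kernel and has a positive lower bound. This persists under small changes of finitely many coefficients. For all these choices \eqref{steady} holds with $P_s(y^*)=0$, and $P_s'<0$ everywhere by Remark~\ref{mono}.

Take $\rho=\rho_0$. By \eqref{symbol}, $\ell(\mathrm i\omega)=0$, and $\ell(\mathrm ij\omega)\ne0$ for all large $j$. For each remaining $j\ge2$, at most one value of $\rho_j$ makes $\ell(\mathrm ij\omega)$ vanish. We change these finitely many $\rho_j$ slightly, so that $\ell(\mathrm ij\omega)\ne0$ for all $j\ge2$.

We claim that $Q<0$ for large $n$. We have $m(g_I)\le1/10$, and $m(h_I)\ge\frac27(1-\frac1n)\ge\frac14$ for $n\ge8$. Hence $0<\chi\le8$. Since $\ell(\mathrm i\omega)=0$ and $V_I=(G-1)/(1-\rho_0)$ is bounded, $X_I=\hat q_IV_I\to0$. So $\alpha(g_I),\alpha(h_I)\to0$, and Lemma~\ref{response} gives
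\[
Q\le-2b_2+o(1)\le1-|G_\infty|^2+o(1).
\]
Fix $n$ with $Q<0$.

\emph{Step 3: the cycle.} We follow the implicit function proof of the Hopf bifurcation theorem \cite{CR}, with fixed period and with $\rho\in\mathbb C$ as parameter. By its construction in Appendix~\ref{app}, the map $\cP_\rho$ depends smoothly on $\rho$, and $\cP_\rho(1)=0$. For $\eta\in C^1_\omega$ without the harmonics $\pm1$, put
\[
\mathcal F(\eps,\eta,\rho)=\eps^{-1}\cP_\rho\bigl(1+\eps(\psi+\eta)\bigr).
\]
This map extends smoothly to $\eps=0$, and $\mathcal F(0,0,\rho_0)=L\psi=0$. Its derivative there in $(\eta,\rho)$ is
\[
(\eta,\delta)\mapsto L\eta+\sqrt2\,\Re\Bigl(\delta\,\frac{(\mathrm i\omega+x)G}{1-\rho_0}\,e^{\mathrm i\omega t}\Bigr).
\]
On functions without the harmonics $\pm1$, the operator $L$ is injective and Fredholm of index zero. The second term maps $\mathbb C$ bijectively onto the span of $\cos\omega t$ and $\sin\omega t$. So the derivative is an isomorphism onto $C^0_\omega$.

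The implicit function theorem gives $\eta=O(\eps)$ and $\rho=\rho_0+O(\eps)$ with $\mathcal F=0$. For small $\eps\ne0$ this is a nonconstant periodic regime with $P\equiv0$. Averaging the equation $\cP_\rho=0$ gives
\[
0=P_s'(y^*)\bigl(\av y-y^*\bigr)+\eps^2Q+O(\eps^3).
\]
Both $P_s'(y^*)$ and $Q$ are negative. Hence $\av y<y^*$ for small $\eps$, and $P_s(\av y)>P_s(y^*)=0$.\qed

\begin{remark}
Replacing $\Gamma$ by $\Gamma+P^*$, with $c$ unchanged, turns this example into a cycle under any constant control $P^*>0$. So Theorem~\ref{attract} does not extend to general $w$ and $\beta$. The densities $h_I$ and $h_F$ are bounded away from zero on their supports, which are intervals starting at $0$. They therefore satisfy the kernel condition (H6) of \cite{BS}, with small constants. The global stability under constant control asserted there for constant coefficients thus needs further hypotheses. We have used no result of \cite{BS}.
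\end{remark}

\subsection*{\bf Discussion on the timing of the control}
Assume (H2) and $\gamma=0$. Then $\zeta_I$ does not depend on $y^*$. Suppose that it is positive and call it $P_c$; it is the dose at which the steady population vanishes. If $y_0$ is the untreated steady emergence, then $\theta=y^*/y_0$. For doses below $P_c$, \eqref{steady} and \eqref{half} become
\[
\frac{y^*}{y_0}=1-\frac P{P_c}\quad\text{at steady state},\qquad
\frac{\av y^+}{y_0}\ge\Bigl(1-\frac{\av P^-}{P_c}\Bigr)^2\quad\text{for every nontrivial solution}.
\]
Timing can at best square the fraction of the emergence that remains. Half of the critical dose, applied steadily, leaves one half of the emergence, and no schedule with that mean leaves less than one quarter. The nearly optimal schedules of Theorem~\ref{sharp} consist essentially of rare strong pulses. Between them the habitat refills, so that crowding keeps killing at almost its untreated rate.

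The condition in Theorem~\ref{improve}(a) also has a direct meaning. For the aquatic stage alone, at fixed constant $P$, the steady emergence responds to the egg input with elasticity $1-x/\chi$. The condition says that this is negative, that is, that the stage overcompensates in the sense that more eggs yield fewer adults.

\section{\bf Conclusion and outlook}\label{s7}
In model \eqref{model}, timing saves nothing when the emergence rate is constant. Under (H2) it saves at most one half when fertility is constant or adults do not compete. Otherwise it can save the whole dose.

The examples establish the constants and are not calibrated to a species. Those of Theorem~\ref{sharp} have very large reproduction numbers, and the dose saved in Theorem~\ref{cycle} is small in absolute terms. We make no claim about the stability of these periodic regimes. It would be useful to know the best constant when the reproduction number is bounded, and to treat seasonal coefficients and male-dependent fertility.

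\appendix
\section{\bf Proof of Lemma \ref{response}}\label{app}
\emph{Construction.} Let $k$ be a probability density on $\R_+$ with an exponential moment. Convolution with $k$ is compact on $C^1_\omega$, because the periodization of $k$ is an $L^1$ limit of trigonometric polynomials. Also $\hat k(\mathrm ij\omega)\ne1$ for $j\ne0$. Hence $(v,\sigma)\mapsto k*v-v-m(k)\sigma$ is an isomorphism from $\{v\in C^1_\omega:\av v=0\}\times\R$ onto $C^1_\omega$. By the implicit function theorem, for $Z$ near $1$ in $C^1_\omega$ the problem
\[
k^\sigma*V=ZV,\qquad\av V=1,
\]
has a unique solution $(V,\sigma)$ near $(1,0)$. It depends smoothly on $Z$, and on parameters that enter $k$ affinely.

Solve this first with $(k,Z)=(q_F,1/Y)$ and put $X=V/Y$. By \eqref{ansatz}--\eqref{adult}, this gives $F$, with inflow $ry^*Y$, and hence $B$. Solve it next with $(k,Z)=(h_I,YB^*/B)$ and put $X=VB^*/B$. This gives $I$, with inflow $B$ and emergence $y^*Y$. With this second triple $(V,X,\sigma)$, set
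\[
\cP(Y)=u_I-cN_I=\zeta_I+\sigma+X'/X-x\,(g_I^\sigma*V)/X.
\]

(1) By local uniqueness, $\cP(Y)=P_s(y^*Y)$ for constant $Y$. Now linearize at a harmonic $e^{\lambda t}$, with $\lambda=\mathrm ij\omega\ne0$. Both exponents $\sigma$ vanish to first order. The adult amplitudes satisfy $V_F-X_F=1$ and $X_F=\hat q_FV_F$, so $B/B^*$ has amplitude $\hat h_FV_F-X_F=G$. The aquatic amplitudes satisfy $V_I-X_I=G$ and $\hat h_IV_I-X_I=1$. This gives \eqref{amp}. The amplitude of the control is
\[
\lambda X_I-x(\hat g_IV_I-X_I)=\ell(\lambda)=-(\lambda+x)\Bigl(1+(\hat h_I-\hat q_I)\frac{1-G}{1-\hat h_I}\Bigr).
\]
On functions of mean zero, $L$ is therefore the isomorphism $-(\partial_t+x)$ composed with the identity plus a compact operator. So $L$ is Fredholm of index zero.

(2) Let $Y=1+\eps\psi$. In stage $i$ we have $\sigma=\eps^2\sigma_i+O(\eps^3)$ for some $\sigma_i$. Moreover $V=1+\eps\sqrt2\Re(V_ie^{\mathrm i\omega t})+O(\eps^2)$, and likewise for $X$. Since $V-k*V$ has mean zero,
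\begin{equation}\label{second}
\Bigl\langle\frac{V-k^\sigma*V}X\Bigr\rangle=\eps^2\bigl(m(k)\sigma_i-\alpha(k)\bigr)+O(\eps^3),\qquad k\in\{g_i,h_i\}.
\end{equation}
We combine this with \eqref{ratios}, omitting terms $O(\eps^3)$.

For the adults, the mean relative inflow is $1$. Averaging $u_F=\gamma N_F$ shows that the mean relative size is $1+\eps^2\sigma_F/\zeta_F$. The choice $k=g_F$ gives $\sigma_F=\zeta_F\alpha(g_F)/(1+\zeta_Fm(g_F))$. The choice $k=h_F$ gives $\av B/B^*=1+\eps^2b_2$, with $b_2=\alpha(h_F)-m(h_F)\sigma_F$.

For the larvae, the choice $k=h_I$ gives $m(h_I)\sigma_I=b_2+\alpha(h_I)$. The choice $k=g_I$ gives
\[
\av{cN_I}=x+\eps^2x\bigl(b_2-m(g_I)\sigma_I+\alpha(g_I)\bigr).
\]
Substituting into $\av P=\zeta_I+\eps^2\sigma_I-\av{cN_I}$ yields \eqref{Q}.

(3) Since $\av y=y^*$, Lemma~\ref{stage} for the adults gives $\av{u_F}\le\zeta_F$. So $\sigma_F\le0$ and $b_2\ge\alpha(h_F)$. Finally,
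\[
|G|^2-1=|\hat h_FV_F-X_F|^2-|V_F-X_F|^2=2\alpha(h_F)-(1-|\hat h_F|^2)|V_F|^2\le2\alpha(h_F).\qquad\qed
\]

\begin{thebibliography}{99}
\bibitem{BS} M. Bargo and Y. Simpor\'e, Global stabilization and emergence tracking via aquatic control in an age-structured mosquito model, arXiv:2511.12289 (2025).
\bibitem{BV} A. O. Belyakov and V. M. Veliov, Constant versus periodic fishing: age structured optimal control approach, \emph{Math. Model. Nat. Phenom.} 9(4) (2014), 20--37.
\bibitem{BFG} S. Bittanti, G. Fronza and G. Guardabassi, Periodic control: a frequency domain approach, \emph{IEEE Trans. Automat. Control} 18 (1973), 33--38.
\bibitem{BI} S. Busenberg and M. Iannelli, Separable models in age-dependent population dynamics, \emph{J. Math. Biol.} 22 (1985), 145--173.
\bibitem{CGP} J. Clairambault, S. Gaubert and B. Perthame, An inequality for the Perron and Floquet eigenvalues of monotone differential systems and age structured equations, \emph{C. R. Math. Acad. Sci. Paris} 345 (2007), 549--554; arXiv:0704.3820.
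\bibitem{CMP} J. Clairambault, P. Michel and B. Perthame, Circadian rhythm and tumour growth, \emph{C. R. Math. Acad. Sci. Paris} 342 (2006), 17--22.
\bibitem{Co} F. Colonius, \emph{Optimal Periodic Control}, Lecture Notes in Math. 1313, Springer, 1988.
\bibitem{CR} M. G. Crandall and P. H. Rabinowitz, The Hopf bifurcation theorem in infinite dimensions, \emph{Arch. Rational Mech. Anal.} 67 (1977), 53--72.
\bibitem{CH} J. M. Cushing and S. M. Henson, A periodically forced Beverton--Holt equation, \emph{J. Difference Equ. Appl.} 8 (2002), 1119--1120.
\bibitem{Ju} S. A. Juliano, Population dynamics, \emph{J. Am. Mosq. Control Assoc.} 23, suppl. (2007), 265--275.
\bibitem{KK} I. Karafyllis and M. Krstic, Stability of integral delay equations and stabilization of age-structured models, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1667--1714.
\bibitem{Ph} H. K. Phuc et al., Late-acting dominant lethal genetic systems and mosquito control, \emph{BMC Biol.} 5 (2007), 11.
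\bibitem{SKK} K. Schmidt, I. Karafyllis and M. Krstic, Yield trajectory tracking for hyperbolic age-structured population systems, \emph{Automatica} 90 (2018), 138--146.
\bibitem{We} G. F. Webb, \emph{Theory of Nonlinear Age-Dependent Population Dynamics}, Marcel Dekker, 1985.
\end{thebibliography}
\end{document}
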